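# Assortment Optimization with Covering Constraints and a Limited Number of Assortments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller facing multinomial logit demand must offer a minimum expected number of products from each of $K$ overlapping categories, and may randomize over at most $s$ assortments. With one assortment, the best achievable approximation ratio is known to be of order $1/\log K$. With $K+1$ assortments, the problem is a linear program. We show that for every fixed $s\ge2$, the approximation threshold is exactly $(s-1)/(2s)$: a polynomial-time algorithm attains this ratio, and any larger constant is NP-hard. Thus a second assortment removes the dependence on $K$, but no fixed limit admits an approximation scheme. We also show that $\Theta(s\log(1/\epsilon))$ assortments are sufficient and, unless P = NP, necessary for a polynomial-time algorithm to earn a $1-\epsilon$ fraction of the best revenue attainable with $s$. The limit itself preserves exactly an $(s-1)/K$ fraction of the unrestricted optimum in the worst case. Finally, with any number of customer segments and any fixed $s\ge2$, we give an $\Omega(\log\log K/\log K)$-approximation and rule out a constant factor.

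**Keywords:** Assortment optimization, Covering constraints, Limited randomization, Hardness of approximation

## 1. Introduction

Supplier agreements and diversity goals often oblige a seller to display a minimum number of products from each of several categories. El Housni, Feng and Topaloglu (2024) study such *covering constraints* under the multinomial logit (MNL) model. If the seller offers a single assortment, they show that the problem is as hard to approximate as set cover. If the seller may randomize freely and meet the constraints in expectation, they solve it in polynomial time.

Every assortment in a randomized policy has to be built and maintained. For this reason, those authors bound the number of assortments in an optimal policy by $K+1$, and they report that it is usually much smaller on retail data. They do not constrain this number. We ask: *how well can a seller optimize when only $s$ distinct assortments are allowed?*

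Neither extreme case answers the question. Two assortments can earn arbitrarily more than one, so the deterministic algorithm gives no guarantee. The randomized formulation relies on nested solutions, and making a distribution nested can enlarge its support. One might expect the logarithmic hardness to persist for every fixed $s$, as it does for every fixed number of customer segments. We show that it disappears at $s=2$ and is replaced by an exact constant.

### 1.1. Main Contributions

Let $\mathrm{OPT}_s$ be the best expected revenue attainable with at most $s$ assortments.

**The Approximation Threshold.** For fixed $2\le t\le s+1$, a polynomial-time algorithm that uses $t$ assortments can guarantee $\frac{t-1}{2s}\mathrm{OPT}_s$, and no larger constant fraction unless P = NP (Theorems 1 and 2). Taking $t=s$ gives the threshold $(s-1)/(2s)$. Taking $s=1$ and $t=2$ shows that two assortments recover half of the deterministic optimum, and that this is tight.

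**Additional Assortments.** We can earn $(1-\epsilon)\mathrm{OPT}_s$ with $O(s\log(1/\epsilon))$ assortments, regardless of the numbers of products and categories. This count is optimal up to a constant factor (Theorem 5). We also find the exact worst-case revenue lost by imposing the limit (Proposition 8).

**Multiple Segments.** With $m$ segments and one assortment per segment, El Housni et al. (2024) prove hardness within $\Omega(1/m^{1-\epsilon})$. A second assortment per segment removes the dependence on $m$, although no constant factor is possible (Theorems 9 and 10).

| Segments | Limit | Approximation | Hardness |
|---|---|---|---|
| One | $s=1$ (known) | $1/(\log K+2)$ | $(1+\epsilon)/\log K$ |
| One | **fixed $s\ge2$** | $(s-1)/(2s)$ | $(s-1)/(2s)+\epsilon$ |
| One | $s\ge K+1$ (known) | exact | none |
| General $m$ | $s=1$ (known) | $1/(m(\log K+2))$ | $\Omega(1/m^{1-\epsilon})$ |
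| General $m$ | **fixed $s\ge2$** | $\Omega(\log\log K/\log K)$ | every constant |

*Table 1. Summary of results. Rows marked "known" are from El Housni et al. (2024).*

### 1.2. Related Literature

**Assortments with Exposure Requirements.** The closest work is El Housni et al. (2024). Their nestedness result builds on Lu et al. (2023), who, like Barré et al. (2026), impose exposure requirements on individual products. Chen et al. (2022), El Housni et al. (2025) and Deng et al. (2026) study randomized assortments under other fairness notions. Fadin and Topaloglu (2026) derandomize dynamic assortment policies. To our knowledge, the approximability of the covering problem under a prescribed support size $s\ge2$ has not been studied.

**Optimization with Limited Support.** Similar limits arise in $k$-splittable flows (Baier et al. 2005) and in persuasion with few signals (Dughmi et al. 2016, Gradwohl et al. 2021). The latter literature also uses the device of giving up one signal to absorb leftover probability.

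**Rounding and Hardness Techniques.** Lemma 4 is in the spirit of $\alpha$-point rounding in scheduling (Schulz and Skutella 1997). Lemma 7 reweights assortments by their MNL denominators, as in Topaloglu (2013) and Deng et al. (2026). Theorem 10 uses the randomized rounding of Raghavan and Thompson (1987).

Our reductions start from a hypergraph coloring theorem of Guruswami and Lee (2018). Bansal and Khot (2010) and Sandeep (2021) use related hypergraph problems for scheduling. Kumar et al. (2011) turn integrality gaps into hardness under the Unique Games Conjecture. Lemma 12 plays a similar role for our problem and yields NP-hardness.

## 2. Single-Segment Optimization with a Limited Number of Assortments

Let $\mathcal N=\{1,\dots,n\}$ be the products, with rational revenues $r_i\ge0$, not all zero, and rational preference weights $v_i>0$. For a *fractional assortment* $p\in[0,1]^n$, define
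$$F(p)=\sum_i r_iv_ip_i,\qquad D(p)=1+\sum_i v_ip_i,\qquad R(p)=F(p)/D(p).$$
We identify an assortment $S\subseteq\mathcal N$ with its indicator vector, so $R(S)$ is its expected revenue under the MNL model.

There are categories $C_1,\dots,C_K\subseteq\mathcal N$ with integer thresholds $0\le\ell_k\le|C_k|$. The seller chooses a distribution $q$ over assortments to solve
$$
\begin{aligned}
\mathrm{OPT}_s=\max_q\ &\sum_S q(S)R(S)\\
\text{s.t. }&\sum_S q(S)|S\cap C_k|\ge\ell_k\quad\forall k,\qquad |\{S:q(S)>0\}|\le s.
\end{aligned}
\tag{$s$-RAOC}
$$
We write $\mathrm{OPT}_\infty$ for the optimum without the support constraint.

It is convenient to count omitted products. Define the *slack* $b_k=|C_k|-\ell_k$ and let $o_k(p)=\sum_{i\in C_k}(1-p_i)$. The covering constraints then read $\sum_Sq(S)o_k(S)\le b_k$.

A *$(t,\rho)$-approximation* for ($s$-RAOC) is a polynomial-time algorithm that returns a distribution on at most $t$ assortments, satisfies the covering constraints, and earns at least $\rho\,\mathrm{OPT}_s$. The case $t=s$ is an ordinary $\rho$-approximation.

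### 2.1. Complexity of $s$-RAOC

**Theorem 1.** *Fix integers $s,t\ge1$ and $\epsilon>0$. Unless P = NP, there is no $\left(t,\frac{t-1}{2s}+\epsilon\right)$-approximation for ($s$-RAOC).*

The proof is in Appendix A. It hides $s$ assortments that each contribute almost 2 to the objective. When the hidden structure is absent, each assortment contributes at most about 1, and one assortment must be spent on feasibility.

All our lower bounds use instances of the following form. Take positive numbers $u_0,\dots,u_L$ and disjoint groups $G_1,\dots,G_L$ of zero-revenue products. Give each product in $G_i$ weight $2u_i/(u_0|G_i|)$. Add one product $*$ with weight $1$ and revenue $2/u_0$. Then
$$R(S)=\frac{\mathbf 1[*\in S]}{u_0+\sum_{i=1}^L u_iy_i(S)},\qquad\text{where } y_i(S)=\frac{|S\cap G_i|}{|G_i|}.\tag{1}$$
Zero revenues are only a convenience, since raising them to a small $\xi>0$ changes each $R(S)$ by at most $\xi$.

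### 2.2. Approximation Algorithm for $s$-RAOC

A *plan* of size $t$ is a list of terms $(q_a,p^a)$, $a=1,\dots,t$, with $q_a\ge0$ and $p^a\in[0,1]^n$, such that
$$\sum_aq_a\le1,\qquad \sum_aq_ao_k(p^a)\le b_k\quad\forall k.$$
Its value is $\sum_aq_aR(p^a)$. Let $P_t$ be the largest value of a plan of size at most $t$.

Every feasible distribution is a plan, and deleting terms from a plan leaves a plan. Keeping the most valuable terms of an optimal distribution gives
$$P_t\ge\frac ts\,\mathrm{OPT}_s\qquad\text{for }t\le s.\tag{2}$$
Conversely, a plan whose assortments are integral can be *completed* by offering $\mathcal N$ with the remaining probability. The result is feasible because $o_k(\mathcal N)=0$.

**Algorithm 1** (at most $t$ assortments).

1. Compute a plan of size at most $t-1$ and value at least $\frac{n+1}{n+2}P_{t-1}$, using Lemma 3.
2. For each term $(q_a,p^a)$, let $S_a(\alpha)=\{i:1-p_i^a<\alpha\}$. Among the positive values in $\{1,1-p_1^a,\dots,1-p_n^a\}$, choose $\alpha_a$ to maximize $\alpha R(S_a(\alpha))$.
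3. Offer $S_a(\alpha_a)$ with probability $\alpha_aq_a$, and offer $\mathcal N$ with the remaining probability.

Rounding at threshold $\alpha$ uses up to $1/\alpha$ times too much slack. A deterministic seller would have to repair this by adding products, which is a set cover problem. A seller with one spare assortment can instead offer the rounded assortment less often.

**Theorem 2.** *For every fixed $t\ge2$ and every $s\ge t-1$, Algorithm 1 is a $\left(t,\frac{t-1}{2s}\right)$-approximation for ($s$-RAOC). If $t$ is part of the input, the ratio $(1-\epsilon)\frac{t-1}{2s}$ is attainable for every fixed $\epsilon>0$.*

The proof uses two lemmas. The first computes a near-optimal plan, and the second rounds its terms.

**Lemma 3.** *For $\epsilon\in(0,1)$, one can compute a plan of size at most $t$ and value at least $(1-\epsilon)P_t$. For fixed $t$, the running time is polynomial in the input size and $1/\epsilon$. For fixed $\epsilon$, it is polynomial in the input size, uniformly in $t$.*

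*Proof.* Let $p^0$ maximize $R(p)$ subject to $o_k(p)=0$ whenever $b_k=0$. This linear-fractional program is solvable in polynomial time. Write $R_0=R(p^0)>0$.

Every term of a plan with $q_a>0$ has $R(p^a)\le R_0$. Every nonzero slack is at least 1, so $(1/n,p^0)$ is a plan and $P_t\ge R_0/n$.

Put $\delta=\epsilon/2$ and
$$\Gamma=\{R_0(1-\delta)^h:h=0,1,\dots,\lceil\delta^{-1}\ln(n/\delta)\rceil\}.$$
For each $\Lambda\subseteq\Gamma$ with $|\Lambda|\le t$, solve the linear program
$$
\begin{aligned}
\max\ &\sum_{\lambda\in\Lambda}\lambda q_\lambda\\
\text{s.t. }&\sum_i(r_i-\lambda)v_iz_{i\lambda}\ge\lambda q_\lambda\quad\forall\lambda,\qquad 0\le z_{i\lambda}\le q_\lambda\quad\forall i,\lambda,\\
&\sum_\lambda q_\lambda\le1,\qquad \sum_\lambda\sum_{i\in C_k}(q_\lambda-z_{i\lambda})\le b_k\quad\forall k.
\end{aligned}
$$
When $q_\lambda>0$, set $p_i^\lambda=z_{i\lambda}/q_\lambda$. The first constraint says that $R(p^\lambda)\ge\lambda$. So each solution gives a plan of size at most $t$ whose value is at least the objective. Return the best of these plans.

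To bound its value, take an optimal plan and delete the terms with $R(p^a)<\delta R_0/n$. This loses at most $\delta P_t$. Round each remaining revenue down to a level in $\Gamma$, losing a factor of at most $1-\delta$. Summing the vectors $(q_a,q_ap^a)$ at each level gives a feasible solution for some $\Lambda$. Its objective is at least $(1-\delta)^2P_t\ge(1-\epsilon)P_t$.

The number of programs is at most $(|\Gamma|+1)^t$. It is also at most $2^{|\Gamma|}=(n/\delta)^{O(1/\delta)}$. ∎

**Lemma 4.** *For any $p\in[0,1]^n$, Step 2 of Algorithm 1 finds $\alpha\in(0,1]$ and $S\subseteq\mathcal N$ with*
$$\alpha\,\mathbf 1[i\notin S]\le1-p_i\quad\forall i,\qquad \alpha R(S)\ge\frac{n+2}{2(n+1)}R(p).$$

*Proof.* The first inequality follows from the definition $S(\alpha)=\{i:1-p_i<\alpha\}$.

Let $0=x_0<x_1<\dots<x_d=1$ be the distinct values among $0$, $1$ and the numbers $1-p_i$, so $d\le n+1$. Let $X$ equal $x_h$ with probability $\Delta_h=x_h-x_{h-1}$. Then $\Pr(i\in S(X))=p_i$, so $\mathbb E F(S(X))=F(p)$ and $\mathbb E D(S(X))=D(p)$. Moreover,
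$$\mathbb EX=\sum_hx_h\Delta_h=\frac12\Big(1+\sum_h\Delta_h^2\Big)\ge\frac{n+2}{2(n+1)}.$$
Let $\rho=\max_{h\ge1}x_hR(S(x_h))$. Since $F(S(x))$ is nondecreasing in $x$, it is nonnegatively correlated with $X$. Hence
$$\rho D(p)=\rho\,\mathbb E D(S(X))\ge\mathbb E[XF(S(X))]\ge\mathbb E[X]\,F(p).$$
Dividing by $D(p)$ proves the lemma. ∎

*Proof of Theorem 2.* By Lemma 4, $\alpha_ao_k(S_a(\alpha_a))\le o_k(p^a)$ for all $a$ and $k$. The rounded terms therefore form a plan, and its completion uses at most $t$ assortments. Its revenue is at least
$$\frac{n+2}{2(n+1)}\cdot\frac{n+1}{n+2}\,P_{t-1}=\frac{P_{t-1}}2\ge\frac{t-1}{2s}\,\mathrm{OPT}_s,$$
by (2). Step 1 takes polynomial time by Lemma 3 with $\epsilon=1/(n+2)$. When $t$ is part of the input, use Lemma 3 with a fixed $\epsilon$ instead. ∎

## 3. Optimization with Additional Assortments

We now ask how many assortments an efficient algorithm needs to come close to $\mathrm{OPT}_s$. We then compare $\mathrm{OPT}_s$ with $\mathrm{OPT}_\infty$.

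### 3.1. Near-Optimal Revenue

**Theorem 5.** *Fix $\epsilon\in(0,1)$.*

*(a) There is a $\big(4s\lceil\log_2(4/\epsilon)\rceil+1,\ 1-\epsilon\big)$-approximation for ($s$-RAOC), even when $s$ is part of the input.*

*(b) For every fixed $s$ and $t<\frac s4(\log_2(1/\epsilon)-14)$, there is no $(t,1-\epsilon)$-approximation unless P = NP.*

Part (b) is proved in Appendix B. For part (a), we replace each fractional assortment by a few integral ones. Representing all marginals on a grid of width $\epsilon$ by nested sets takes about $1/\epsilon$ sets. Under the MNL model, pairwise nonnegative correlation can take the place of nestedness, and it needs exponentially fewer sets.

**Lemma 6.** *For each $d\ge2$, there is a probability space with $4d$ atoms and events $E_x$, indexed by the multiples $x$ of $2^{-d-1}$ in $[0,1]$, such that $\Pr(E_x)=x$ and $\Pr(E_x\cap E_y)\ge xy$ for all $x,y$.*

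*Proof.* Measure mass in units of $2^{-d-1}$. Take four rows of $d$ atoms, each row having masses $1,1,2,4,\dots,2^{d-2}$. The first $h+1$ atoms of a row have total mass $2^h$. Every integer in $[0,2^{d-1}]$ is the mass of some subset of a row.

For $1\le w\le2^d$, let $h(w)=\min\{\lfloor\log_2w\rfloor,d-1\}$. Let $A_w$ consist of the first $h(w)+1$ atoms of row 1 and a subset of row 2 of mass $w-2^{h(w)}$. Set $A_0=\varnothing$. For $1\le w\le w'$, the intersection $A_w\cap A_{w'}$ has mass at least $2^{h(w)}\ge w/2$. Since $\Pr(A_{w'})\le1/2$, we get
$$\Pr(A_w\cap A_{w'})\ge\Pr(A_w)\Pr(A_{w'}).$$
Define $A'_w$ in the same way on rows 3 and 4.

For $x\le1/2$, let $E_x=A_{2^{d+1}x}$. For $x>1/2$, let $E_x$ be the complement of $A'_{2^{d+1}(1-x)}$. Complementing two events preserves their covariance, which handles pairs on the same side of $1/2$. If $x\le1/2<y$, then $E_x\subseteq E_y$. ∎

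**Lemma 7.** *Given $p\in[0,1]^n$ and $d\ge2$, one can efficiently find $4d$ assortments $S_\omega$ and weights $\alpha_\omega\ge0$ such that*
$$\sum_\omega\alpha_\omega\le1,\qquad\sum_\omega\alpha_\omega\mathbf 1[i\notin S_\omega]\le1-p_i\quad\forall i,\qquad\sum_\omega\alpha_\omega R(S_\omega)\ge\frac{R(p)}{(1+2^{-d})^2}.$$

*Proof.* Put $\eta=2^{-d}$ and $\lambda=R(p)$. We move $p$ to the grid of width $\eta/2$ in two stages.

First, raise $p_i$ to 1 if $r_i>\lambda$, and round $p_i$ down if $r_i\le\lambda$ and $p_i\le1/2$. Neither change decreases $\sum_i(r_i-\lambda)v_ip_i$, so the revenue stays at least $\lambda$.

Second, round the remaining coordinates up. They exceed $1/2$, so $D$ grows by a factor of at most $1+\eta$, while $F$ does not decrease. The resulting vector $p'$ satisfies
$$R(p')\ge\frac{\lambda}{1+\eta},\qquad1-p'_i\le(1+\eta)(1-p_i)\quad\forall i.$$

For each atom $\omega$ in Lemma 6, define
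$$S_\omega=\{i:\omega\in E_{p'_i}\},\qquad\beta_\omega=\Pr(\omega)\frac{D(S_\omega)}{D(p')}.$$
Then $\sum_\omega\beta_\omega=1$ and $\sum_\omega\beta_\omega R(S_\omega)=R(p')$. Also,
$$\sum_\omega\beta_\omega\mathbf 1[i\in S_\omega]=\frac{p'_i+\sum_jv_j\Pr(E_{p'_i}\cap E_{p'_j})}{D(p')}\ge p'_i.$$
Taking $\alpha_\omega=\beta_\omega/(1+\eta)$ proves the lemma. ∎

*Proof of Theorem 5(a).* By Lemma 3 and (2), we can find a plan of size at most $s$ and value at least $(1-\epsilon/2)\mathrm{OPT}_s$. Apply Lemma 7 to each term with $d=\lceil\log_2(4/\epsilon)\rceil$, and multiply the resulting weights by $q_a$. This gives an integral plan of size at most $4ds$. It retains a fraction $(1+2^{-d})^{-2}\ge1-\epsilon/2$ of the value. Completing it adds one assortment. ∎

### 3.2. Value of Additional Assortments

Propositions 8 and 9 of El Housni et al. (2024) show that $K+1$ assortments lose nothing, while one assortment can lose almost everything. The worst case between these extremes is exactly linear.

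**Proposition 8.** *For $1\le s\le K+1$, the infimum of $\mathrm{OPT}_s/\mathrm{OPT}_\infty$ over instances with $K$ categories is $(s-1)/K$. In addition, every instance satisfies $\mathrm{OPT}_2\ge\mathrm{OPT}_\infty/(1+\ln n)$.*

*Proof.* By Lemma 6 of El Housni et al. (2024), some optimal unrestricted distribution is supported on a chain of nested assortments. Restrict the linear program to this chain and take a basic optimal solution. It uses at most $K+1$ assortments.

Keep the largest assortment and the $s-1$ others that contribute most, or all of them if there are fewer. Move the remaining probability to the largest assortment. The result is feasible and earns at least $\frac{s-1}K\mathrm{OPT}_\infty$.

For the second claim, write the optimal distribution as the law of $S(x)$, where $x$ is uniform on $(0,1]$ and $S(x)$ is nondecreasing. Then $x\,o_k(S(x))\le\int_0^xo_k(S(x'))\,dx'\le b_k$, so $(x,S(x))$ is a plan. So is $(1/n,S(x))$, because the slacks are integers. Hence $R(S(x))\le\mathrm{OPT}_2\min\{1/x,n\}$, and integrating proves the claim.

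It remains to show that $(s-1)/K$ is tight. Fix an integer $B\ge2$. Let $\tau_0=0$ and $\tau_k=B^{k-K-1}$ for $1\le k\le K+1$. Use (1) with groups $C_1,\dots,C_K$, where $|C_k|=1/\tau_k$ and $b_k=1$. Set $u_k=\tau_{k+1}$ for $0\le k<K$, and $u_K=B$.

Offer $\{*\}\cup C_1\cup\dots\cup C_{k-1}$ with probability $\tau_k-\tau_{k-1}$, for $k=1,\dots,K+1$. This omits $C_k$ with probability $\tau_k$, so it is feasible, and
$$\mathrm{OPT}_\infty\ge\sum_{k=1}^K\frac{\tau_k-\tau_{k-1}}{\tau_1+\dots+\tau_k}\ge K(1-1/B)^2.$$

In any feasible distribution, an assortment offered with probability $q>0$ has $y_k\ge1-\tau_k/q$. Whenever $\tau_k<q$, this gives $u_ky_k\ge\min\{q,\tau_{k+1}\}-\tau_k$. These bounds telescope, so the denominator in (1) is at least $q$. Each assortment therefore contributes at most 1.

Some assortment in the support has $y_K\ge1-1/B\ge1/2$, and it contributes at most $2/B$. Thus $\mathrm{OPT}_s\le s-1+2/B$. Let $B\to\infty$. ∎

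## 4. Multi-Segment Assortment Optimization

Suppose there are $m$ customer segments. Segment $j$ has arrival probability $\theta_j$, weights $v_{ij}>0$ and revenue function $R_j$. It receives its own distribution $q_j$ over at most $s$ assortments. The seller solves
$$\max\ \sum_j\theta_j\sum_Sq_j(S)R_j(S)\qquad\text{s.t.}\quad\sum_j\theta_j\sum_Sq_j(S)o_k(S)\le b_k\quad\forall k.$$
Let $\mathrm{OPT}^m_s$ be the optimal value. In this section thresholds may be rational, as in the multi-segment hardness construction of El Housni et al. (2024).

**Theorem 9.** *For every fixed $s\ge2$, the multi-segment problem with general $m$ is NP-hard to approximate within any constant factor.*

The proof is in Appendix C. Nevertheless, the loss need not depend on $m$.

**Theorem 10.** *For $K\ge2$, there is a randomized polynomial-time algorithm that always returns a feasible solution with at most two assortments per segment. For every $s\ge1$, its expected revenue is at least*
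$$\frac{\mathrm{OPT}^m_s}{2s\,\big(1+2\ln K/\ln(1+\ln K)\big)}.$$

*Proof.* Let $\Gamma_j$ consist of the numbers $R_j(\mathcal N)\big(\frac{n+2}{n+1}\big)^h$, $h=0,1,\dots$, that are at most $\max_ir_i$. Write $L_{j\lambda k}=\theta_j\sum_{i\in C_k}(q_{j\lambda}-z_{ij\lambda})$. Solve the following linear program, where $\lambda\in\Gamma_j$ and each constraint holds for all free indices:
$$
\begin{aligned}
\max\ &\sum_{j,\lambda}\theta_j\lambda q_{j\lambda}\\
\text{s.t. }&\sum_i(r_i-\lambda)v_{ij}z_{ij\lambda}\ge\lambda q_{j\lambda},\qquad0\le z_{ij\lambda}\le q_{j\lambda}\le\pi_{j\lambda},\\
&\sum_\lambda\pi_{j\lambda}\le1,\qquad L_{j\lambda k}\le b_k\pi_{j\lambda},\qquad\sum_{j,\lambda}L_{j\lambda k}\le b_k.
\end{aligned}
$$
Its value is at least $\frac{n+1}{n+2}\mathrm{OPT}^m_s/s$. To see this, keep each segment's most valuable term in an optimal solution, replacing its assortment by $\mathcal N$ if that earns more. Round its revenue down to $\lambda\in\Gamma_j$ and set $\pi_{j\lambda}=1$.

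Independently for each segment, select level $\lambda$ with probability $\pi_{j\lambda}$. If no level is selected or $q_{j\lambda}=0$, the segment gets no term. Otherwise, apply Lemma 4 to $(z_{ij\lambda}/q_{j\lambda})_i$ to obtain $(\alpha,S_j)$. Tentatively offer $S_j$ with probability $\alpha q_{j\lambda}/\pi_{j\lambda}$.

Let $Y_j$ be this term's contribution to the objective. Let $X_{jk}$ be the fraction of $b_k$ that it uses. If $b_k=0$, it uses no slack and we set $X_{jk}=0$. The constraints and Lemma 4 give
$$X_{jk}\in[0,1],\qquad\sum_j\mathbb EX_{jk}\le1,\qquad\sum_j\mathbb EY_j\ge\frac{\mathrm{OPT}_s^m}{2s}.$$

Let $Z=\max_k\sum_jX_{jk}$. Divide all tentative probabilities by $\max\{1,Z\}$, and complete each segment with $\mathcal N$. The result is feasible.

Let $Z_j\le Z$ be the same maximum with segment $j$ left out. It is independent of $Y_j$, and $\max\{1,Z\}\le1+Z_j$. By Jensen's inequality, the expected revenue is at least
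$$\sum_j\mathbb E[Y_j]\,\mathbb E\Big[\frac1{1+Z_j}\Big]\ge\frac{\sum_j\mathbb EY_j}{1+\mathbb EZ}.$$

Finally, independence gives $\mathbb E\exp(\kappa\sum_jX_{jk})\le\exp(e^\kappa-1)$ for every $\kappa>0$. Summing over $k$ and applying Jensen's inequality yields $\kappa\,\mathbb EZ\le\ln K+e^\kappa-1$. Take $e^\kappa=1+\ln K$. ∎

## 5. Conclusion

For every fixed limit $s\ge2$, the approximation threshold under covering constraints is $(s-1)/(2s)$. The factor $(s-1)/s$ comes from reserving an assortment for feasibility, and the factor $1/2$ comes from rounding the others. Multiplying the number of assortments by $\Theta(\log(1/\epsilon))$ reduces the combined loss to $\epsilon$.

Two gaps remain. The leading constants in the two parts of Theorem 5 differ. For general $m$, we exclude constant factors but do not show that $\log\log K/\log K$ is the best possible ratio.

## Appendix A. Proof of Theorem 1

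We use the following result.

**Theorem 11 (Guruswami and Lee 2018).** *Fix integers $Q,g\ge2$ and $\gamma>0$. Given a $Qg$-uniform hypergraph $(V,E)$, it is NP-hard to distinguish between two cases:*

- *YES: $V$ has a $g$-coloring in which every edge contains at least $Q-1$ vertices of each color.*
- *NO: every set of at least $\gamma|V|$ vertices contains an edge.*

We always take $Q=g$. In the YES case, the number of vertices of an edge that have one of $h$ given colors is at most
$$g^2-(g-h)(g-1)\le(h+1)g.\tag{3}$$

We first show that a gap in a fixed finite problem implies hardness. A *profile* consists of rationals $0<c_1<\dots<c_L<1$ and positive rationals $u_0,\dots,u_L$. We identify it with the step function
$$W(x)=u_0+\sum_{i:c_i<x}u_i,\qquad x\in(0,1].$$
For $T\subseteq\{1,\dots,L\}$, let $U(T)=u_0+\sum_{i\in T}u_i$. Call a random set $T$ *admissible* if it takes at most $t$ values and $\Pr(i\notin T)\le c_i$ for every $i$.

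For rationals $0=\tau_0<\dots<\tau_s=1$, write $I_a=(\tau_{a-1},\tau_a]$ and $q_a=|I_a|$. Define
$$\mathrm{Int}_t(W)=\sup_{T\text{ admissible}}\mathbb E\frac1{U(T)},\qquad\mathrm{Frac}(W,\tau)=\sum_{a=1}^s\frac{q_a^2}{\int_{I_a}W}.$$

**Lemma 12.** *Fix $s,t,W,\tau$ and $\rho>\mathrm{Int}_t(W)/\mathrm{Frac}(W,\tau)$. Unless P = NP, there is no $(t,\rho)$-approximation for ($s$-RAOC).*

*Proof.* Take $g$ large with every $gc_i$ an integer, and take $\gamma<2^{-t}$ small. Given a hypergraph from Theorem 11, use (1) with groups $G_i=\{i\}\times V$. For each $i$ and each edge $e$, create the category $\{i\}\times e$ with slack $c_ig^2$. All thresholds are integers.

*YES case.* Let $x_{ai}=|I_a\cap(0,c_i]|/q_a$, so that $\sum_aq_ax_{ai}=c_i$. Form $S_a$ from the full product set by removing, from each $G_i$, its $\max\{\lfloor gx_{ai}\rfloor-1,0\}$ largest color classes.

By (3), $S_a$ omits at most $g^2x_{ai}$ products of each category $\{i\}\times e$. So offering each $S_a$ with probability $q_a$ is feasible. Moreover,
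$$y_i(S_a)\le1-x_{ai}+\frac2g,\qquad u_0+\sum_iu_i(1-x_{ai})=\frac1{q_a}\int_{I_a}W.$$
Therefore
$$\mathrm{OPT}_s\ge\sum_a\frac{q_a}{q_a^{-1}\int_{I_a}W+2W(1)/g}.$$
The right side tends to $\mathrm{Frac}(W,\tau)$ as $g\to\infty$.

*NO case.* Consider any feasible distribution on $S_1,\dots,S_t$, with probabilities $\pi_1,\dots,\pi_t$. Partition $G_i$ into at most $2^t$ classes according to which of these assortments contain each product. Call a class *bad* if its products are omitted with probability greater than $c_i$.

A bad class cannot contain a category $\{i\}\times e$, since that category's constraint would fail. It therefore has fewer than $\gamma|V|$ products. So at least a $1-2^t\gamma$ fraction of $G_i$ lies outside the bad classes.

For each $i$, choose one product $w_i\in G_i$ uniformly from outside the bad classes. Let $T_a=\{i:w_i\in S_a\}$. For every such choice, taking $T_a$ with probability $\pi_a$ is admissible. Averaging over the choices,
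$$\mathbb E\,U(T_a)\le\frac{u_0+\sum_iu_iy_i(S_a)}{1-2^t\gamma}.$$
Jensen's inequality and (1) now give
$$\mathrm{Int}_t(W)\ge\sum_a\pi_a\,\mathbb E\frac1{U(T_a)}\ge(1-2^t\gamma)\sum_a\pi_aR(S_a).$$

For large $g$ and small $\gamma$, $\rho$ times the YES bound exceeds $\mathrm{Int}_t(W)/(1-2^t\gamma)$. The revenue of a $(t,\rho)$-approximation would then distinguish the two cases. ∎

*Proof of Theorem 1.* Fix an integer $B\ge2$. Let $\tau_a=B^{a-s}$ for $1\le a\le s$, and
$$W(x)=B^{-s}\lceil B^sx\rceil+B\cdot\mathbf 1[x>1-B^{-2}].$$

In an admissible distribution, a set $T$ of probability $q>0$ contains every $i$ with $c_i<q$. Thus $U(T)\ge W(q)\ge q$, and $T$ contributes at most 1. The index with $c_i=1-B^{-2}$ belongs to some set in the support, and that set contributes at most $1/B$. Hence
$$\mathrm{Int}_t(W)\le t-1+1/B.$$

For each $a$, we have $q_a\ge\tau_a(1-1/B)$ and $B^{-s}\le\tau_a/B$. The second term of $W$ has integral $1/B$ and vanishes outside $I_s$. So $\int_{I_a}W\le\tau_a^2(1/2+2/B)$ for every $a$, and
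$$\mathrm{Frac}(W,\tau)\ge s\,\frac{(1-1/B)^2}{1/2+2/B}.$$
For large $B$, the ratio $\mathrm{Int}_t/\mathrm{Frac}$ is below $\frac{t-1}{2s}+\epsilon$. Apply Lemma 12. ∎

## Appendix B. Proof of Theorem 5(b)

Set
$$h=\lceil2t/s\rceil,\qquad M=2^{h+3},\qquad\sigma=\frac1{8M^2},\qquad B=tM+2,$$
and let $\tau_a=B^{a-s}$ for $1\le a\le s$. Split each $I_a$ into $M$ equal cells, open on the left and closed on the right. On cell $j=1,\dots,M$ of $I_a$, define $W=q_a(1+j\sigma)$.

This function is nondecreasing because $q_{a+1}\ge2q_a$, so it is a profile. We have $\mathrm{Frac}(W,\tau)=s/(1+\sigma(M+1)/2)$, and hence
$$s\big(1-\sigma(M+1)/2\big)\le\mathrm{Frac}(W,\tau)\le s.\tag{4}$$

Let $T$ be admissible, with probabilities $\pi_1,\dots,\pi_t$. Put $c'_i=\Pr(i\notin T)\le c_i$ and $W'(x)=u_0+\sum_{i:c_i'<x}u_i$. Then $W'\ge W$.

**Step 1. We show that $\mathbb E[1/U(T)]\le\int_0^1dx/W'(x)$.** Consider all distributions with the same marginals as $T$, without a support limit. Among those maximizing $\mathbb E[1/U]$, choose one maximizing $\mathbb E|T|^2$.

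Suppose two sets in its support are incomparable. Move a small equal mass from each to their union and their intersection. This preserves the marginals, does not decrease $\mathbb E[1/U]$ by convexity, and increases $\mathbb E|T|^2$, a contradiction. So the support is a chain. The only chain distribution with these marginals is the law of $\{i:c'_i<x\}$ for uniform $x$, which proves the claim.

**Step 2. We show that $W'$ exceeds $W$ on many cells.** At least $s/2$ of the intervals $I_a$ contain at most $h$ of the numbers $\pi_1,\dots,\pi_t$, counted with multiplicity. Fix such an interval.

Each $c_i'\in I_a$ is a sum of some of these numbers, and no summand exceeds $\tau_a$. The summands that are at most $\tau_{a-1}$ total at most $t\tau_{a-1}<q_a/M$. So the values $c'_i\in I_a$ lie in at most $2^h$ intervals, each shorter than a cell. They meet at most $2^{h+1}=M/4$ cells.

Hence at least $M/2$ cells of $I_a$ with $j<M$ contain no value $c_i'$. The right endpoint of such a cell is some $c_i$ with $u_i=q_a\sigma$. Since $c_i'\le c_i$ and $c_i'$ is outside the cell, $c_i'$ is at most the left endpoint. Therefore $W'\ge q_a(1+(j+1)\sigma)$ throughout the cell.

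**Step 3. We sum the losses.** Let $\chi_{aj}=1$ for the cells found in Step 2, and $\chi_{aj}=0$ otherwise. Then $\sum_{a,j}\chi_{aj}\ge sM/4$ and $j+\chi_{aj}\le M$. Using $1/(1+y)\le1-y+y^2$ for $y\ge0$,
$$\mathbb E\frac1{U(T)}\le\frac1M\sum_{a,j}\frac1{1+(j+\chi_{aj})\sigma}\le s\Big(1-\frac{\sigma(M+1)}2-\frac\sigma4+M^2\sigma^2\Big).$$
Since $M^2\sigma^2=\sigma/8$, inequality (4) gives
$$\frac{\mathrm{Int}_t(W)}{\mathrm{Frac}(W,\tau)}\le1-\frac\sigma8=1-2^{-2h-12}\le1-2^{-4t/s-14}<1-\epsilon.$$
Apply Lemma 12. ∎

## Appendix C. Proof of Theorem 9

Take a hypergraph from Theorem 11 with $Q=g$ and $\gamma=1/g^2$. Create one segment for each $z\in V$, with arrival probability $1/|V|$. The products are $*$ and the zero-revenue products $(a,z)$ for $1\le a\le g$ and $z\in V$.

Let $\tau_a=g^{a-g-1}$. Define the weights of segment $z$ through (1), with $u_0=\tau_1$ and the following groups:

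- For $a<g$, the group $\{(a,z)\}$ has $u_a=\tau_{a+1}$.
- The group $\{(g,z)\}$ has $u_g=g$.
- All other zero-revenue products form one group, with $u_{g+1}=\tau_1$.

The categories are the singletons $\{(a,z)\}$, with slack $\tau_a/|V|$, and the sets $\{a\}\times e$ for $e\in E$, with slack $3g\tau_a/|V|$.

*YES case.* Suppose $z$ has color $a$. With probability $\tau_a$, offer segment $z$ everything except $\{(a',z):a'\ge a\}$. Otherwise offer everything.

The singleton constraints hold because $\tau_a\le\tau_{a'}$ for $a'\ge a$. For the category $\{a\}\times e$, inequality (3) shows that at most $2g$ vertices of $e$ have color $a$. At most $g^2$ have a smaller color, and each of these omits its product with probability at most $\tau_a/g$. The slack used is thus at most $3g\tau_a/|V|$.

A segment of color $a$ earns at least $\tau_a/(2\tau_1+\tau_2+\dots+\tau_a)\ge1/3$. Hence $\mathrm{OPT}_s^m\ge1/3$.

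*NO case.* Consider any feasible solution. Define the *type* of an assortment for segment $z$ as the least $a\in\{1,\dots,g+1\}$ such that it contains no $(a',z)$ with $a'\ge a$. An assortment of type $a\le g$ omits $(a,z)$ and earns at most $1/\tau_a$. An assortment of type $g+1$ earns at most $1/g$.

For $a\le g$, let $\tau_ay_{az}$ be the probability that segment $z$ receives type $a$. The covering constraints imply
$$y_{az}\le1,\qquad\sum_{z\in e}y_{az}\le3g\quad\forall e\in E.$$
So for each $a$, the set $\{z:y_{az}>3/g\}$ contains no edge and has fewer than $\gamma|V|$ vertices. Each segment has at most $s$ nonzero values $y_{az}$. Therefore
$$\mathrm{OPT}^m_s\le\frac1g+\frac{3s}g+g\gamma=\frac{3s+2}g.$$
Since $g$ is an arbitrarily large constant, no constant approximation ratio is possible unless P = NP. ∎
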